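# Multiscale Semi-seeded Network Alignment: How the Depth of an Unaligned Hierarchy Lowers the Correlation Needed for Efficient Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Community structure helps network alignment when the communities of one graph are already paired with those of the other. We show that it also helps when they are unpaired, provided they are nested at many scales. Let two $\rho$-correlated random graphs on $n$ vertices, with known parameters, share an exact hierarchy of depth $h\gg(\log\log n)^2$. Suppose that correspondences are known only for $K$ top-level communities and $s$ scattered seeds, with $K+sh\to\infty$. For dense graphs we recover the whole alignment in polynomial time once $\rho^2h(K+sh)\ge2+\varepsilon$. With no seeds and no aligned communities, correlation $\rho=\Omega(1/h)$ suffices. This gives polynomial-time exact matching at correlation of order $1/\log n$ in two settings: at polylogarithmic degree given a complete binary hierarchy, and with no side information in dense binary-tree block models with large, separated blocks. For regular hierarchies, we determine the sharp information-theoretic threshold for testing whether two clusters correspond from $d$ degree counts per vertex. We also prove a low-degree bound for regular hierarchies. When $\rho h\sqrt{\log n}\to0$, it gives evidence that the order of the condition on $\rho^2h(K+sh)$ is optimal for polynomial time.

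## 1 INTRODUCTION

Let $A$ and $B$ be the adjacency matrices of two graphs whose edges are correlated through a hidden bijection $\sigma$. The *graph matching problem (GMP)* asks us to recover $\sigma$. In dense random graphs this is statistically possible at correlation $\rho=n^{-1/2+o(1)}$. In contrast, the polynomial-time guarantees we know of for Erdős–Rényi graphs and symmetric block models, without aligned side information, all require $\rho$ to stay bounded away from zero.

Yu, Sussman and Lyzinski (2026) proposed `CESSNA`, which uses communities in place of scarce seeds, and applied it to the nested ranks of a microbial taxonomy. Their method takes the pairing of the communities as input, and they set aside the case where each graph is clustered separately. Their convergence theorem concerns a single scale and starts from a matching with polynomially many correct vertices in each community. This leaves two basic questions. Is a hierarchy useful when nobody says which cluster corresponds to which? How does its value compare with that of seeds and aligned communities?

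We find that the relevant quantity is
$$\rho^2\,h\,(K+sh),$$
where $h$ is the depth of the hierarchy, $K$ is the number of aligned communities and $s$ is the number of seeds. Our contributions are as follows.

1: For dense graphs sharing a hierarchy of depth $h\gg(\log\log n)^2$, we recover $\sigma$ in polynomial time when this quantity is at least $2+\varepsilon$, the seeds are scattered and $K+sh\to\infty$ (Theorem 1). The hierarchy may have any shape. Without any known correspondence, we recover $\sigma$ in polynomial time at $\rho=\Omega(1/h)$. For the complete binary hierarchy this extends to polylogarithmic degrees (Theorem 2).

2: For regular hierarchies, we find the exact threshold for the test on which the method is built (Theorem 3). We also bound the power of low-degree polynomials in the entire graphs (Theorem 4). That bound is governed by the same quantity.

3: In a dense binary-tree block model with large, separated blocks, we show that clustering the two graphs separately and then aligning them succeeds in polynomial time at $\rho=\Omega(1/\log n)$ (Corollary 2).

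## 2 THE MULTISCALE GRAPH MATCHING PROBLEM

Write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown, and running times count arithmetic operations on real numbers.

A *hierarchy* on a vertex set $V$ is a rooted forest with leaf set $V$ in which every internal node has at least two children. We identify a node with the set of leaves below it and call it a *cluster*. The $K$ roots are the *communities*. The *depth* of a cluster is its distance from its root, and its *height* is its distance from the nearest leaf below it. The hierarchy has *depth at least $h$* if every leaf does. It is *regular of depth $h$* if all leaves have depth $h$ and clusters of equal depth have equally many children.

**Definition 1** (Hierarchically correlated graphs). Let $V,V'$ be $n$-sets carrying hierarchies, and let $\sigma:V\to V'$ be an isomorphism of these hierarchies. The pairs
$$\big(A[u,v],\,B[\sigma(u),\sigma(v)]\big),\qquad \{u,v\}\in\tbinom V2,$$
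are independent. Each has Bernoulli$(p_{uv})$ marginals and correlation $\rho\in(0,1]$. Here $p_{uv}\in(0,1)$ is a known function of the communities of $u$ and $v$ and, when these coincide, of the depth of the smallest cluster containing both. Put $p=\min p_{uv}(1-p_{uv})$.

An algorithm receives $A$, $B$, the parameters, both hierarchies, the pairing of the $K$ communities, and the images of $s$ seed vertices. It receives no other correspondence between clusters. In particular, $K=1$ and $s=0$ means that nothing is aligned. The seeds are *scattered* if they lie in distinct clusters of some depth $j=o(h)$.

Let $\bar A,\bar B$ be the adjacency matrices with off-diagonal entries standardized to mean $0$ and variance $1$. These entries are bounded by $p^{-1/2}$. The GMP objective of a bijection $\tau$ is
$$F(\tau)=\sum_{\{u,v\}}\bar A[u,v]\,\bar B[\tau(u),\tau(v)].\tag{1}$$
When $np\rho^2\ge\log^2n$, its unique maximizer is $\sigma$ with high probability (Lemma 4). In that range the difficulty is computational.

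For Erdős–Rényi graphs, Mao et al. (2023) match in polynomial time when $\rho^2$ exceeds Otter's constant $0.338\ldots$, and Cheng et al. (2026) give a near-quadratic algorithm above the same threshold. Ding and Li (2023) handle every constant $\rho$ when the degree is polynomial in $n$. Vanishing correlation has been reached in quasipolynomial time (Barak et al., 2019), and with aligned attributes (Wang et al., 2023). For block models, Yang et al. (2023) and Chai and Rácz (2024) match at sufficiently large constant correlation. Chen et al. (2025) use two communities to detect correlation below Otter's threshold.

A standard way to use seeds or aligned communities is to compare vertices by their numbers of neighbors in them (Lyzinski et al., 2014; Singhal et al., 2017). This is a database alignment problem. For Gaussian databases with $d$ weakly correlated columns, exact recovery needs $\rho^2d$ of order $\log n$ (Dai et al., 2019). The detection threshold is at $\rho^2d$ of order one when $d\to\infty$ (K and Nazer, 2022; Elimelech and Huleihel, 2023). We show that an unaligned regular hierarchy on the rows lowers the latter threshold to $2/h$.

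We borrow two ideas from Ding and Li (2023): guessing a few seeds, and generating many weakly correlated features from fewer stronger ones. Our recursion is related to the likelihood ratios for random trees studied by Ganassali et al. (2022), whose second moments also count unlabeled trees. In our setting the recursion is exactly critical, so a vanishing signal survives from level to level and slowly grows.

## 3 METHOD AND THEORETICAL ANALYSIS

The method uses two kinds of sets. *Anchors* are disjoint nonempty sets $R_1,\dots,R_d\subset V$ whose images are known. An aligned community is an anchor. A seed supplies almost $h$ anchors, namely the differences between its consecutive ancestors. *Targets* form a family $\mathcal X$ of disjoint clusters of height at least $H$ that avoid the anchors. The family $\mathcal Y=\{\sigma(x):x\in\mathcal X\}$ is known, but the bijection $\mathcal X\to\mathcal Y$ is not.

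### 3.1 The Multiscale Algorithm

Given $\varepsilon\in(0,1]$ and an even integer $q$, put
$$\ell=\lfloor\varepsilon H/16\rfloor,\qquad t=H-2\ell,\qquad m=2\lceil11\varepsilon^{-1}\log q\rceil.\tag{2}$$
For matching we take $q=2\lceil2\log n\rceil$. If there are more than $\rho^{-2}$ anchors, we keep only $\lfloor\rho^{-2}\rfloor$ of them. The clusters $t+\ell$ levels below a member of $\mathcal X$ or $\mathcal Y$ are the *base clusters*. Each has at least $2^\ell$ vertices.

**Step 1: Compute profiles.** For each base cluster $z$ of $A$, define $X_z\in\mathbb R^d$ by
$$X_{zk}=(|z||R_k|)^{-1/2}\sum_{u\in z,\ v\in R_k}\bar A[u,v].$$
Define $Y_{z'}$ for base clusters of $B$ in the same way, using $\sigma(R_k)$. With $\zeta$ a formal variable, set $\kappa_0(z,z')=\zeta\langle X_z,Y_{z'}\rangle$.

**Step 2: Climb $t$ levels.** Let $x$ and $y$ be clusters $i+1$ levels above the base, with children $x_1,\dots,x_b$ and $y_1,\dots,y_{b'}$. Put $M_{jk}=\kappa_i(x_j,y_k)$ and compute, modulo $\zeta^{m+1}$,
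$$\kappa_{i+1}(x,y)=\frac{\sum_{j,k}M_{jk}}{\sqrt{bb'}}+\frac{\sum_{j\ne j',\,k\ne k'}M_{jk}M_{j'k'}}{2\sqrt{b(b-1)b'(b'-1)}}.\tag{3}$$

**Step 3: Align the targets.** For $x\in\mathcal X$ and $y\in\mathcal Y$, let $z$ and $z'$ range over their $L$ and $L'$ descendants $\ell$ levels down. Set
$$S(x,y)=(LL')^{-1/2}\sum_{z,z'}[\zeta^m]\,\kappa_t(z,z'),\tag{4}$$
where $[\zeta^m]$ extracts a coefficient. Pair each $x$ with the $y$ that maximizes $S(x,y)$.

**Step 4: Align the vertices.** Fix $W=\lceil\rho^{-2}\log^6n\rceil$ targets $x_1,\dots,x_W$. Give each $v\in V$ the vector $\xi_v\in\mathbb R^W$ with $\xi_{vk}=0$ if $v\in x_k$, and $\xi_{vk}=|x_k|^{-1/2}\sum_{u\in x_k}\bar A[u,v]$ otherwise. Define $\xi'_w$ for $w\in V'$ from the paired clusters. Match $v$ to the $w$ that maximizes $\langle\xi_v,\xi'_w\rangle$.

By inclusion–exclusion, the second sum in (3) can be computed from the row sums, column sums and squared entries of $M$. Thus (3) costs $O(bb'm^2)$ operations. All four steps together cost $O(n^2(d+m^2+W))=O(n^2\rho^{-2}\log^6n)$.

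The following informal calculation explains the design. Up to centering and scaling, Step 1 aggregates the `CESSNA` gradient at the barycenter. Its squared signal-to-noise ratio is $u=\rho^2d$, which is only of order $1/h$. The linear term of (3) preserves this ratio, and the quadratic term adds about $u^2/2$. The iteration $u\mapsto u+u^2/2$ blows up after about $2/u$ steps, which suggests the condition $\rho^2dh>2$.

### 3.2 Recovery Guarantees

Both theorems in this subsection concern Definition 1 with an arbitrary $\sigma$. They assume a hierarchy of depth at least $h$, where
$$h/(\log\log n)^2\to\infty.\tag{5}$$

**Theorem 1** (Communities and seeds). *Fix $\varepsilon\in(0,1]$. Assume (5), that $p\ge2^{-o(h)}$, that the seeds are scattered, and that $K+sh\to\infty$. If*
$$\rho^2h(K+sh)\ge2+\varepsilon,$$
*then a deterministic algorithm recovers $\sigma$ exactly with probability $1-O(n^{-2})$. It uses $O(n^2\rho^{-2}\log^6n)\le n^{3+o(1)}$ operations.*

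Since each seed counts for about $h$ communities, it pays to guess a few seeds.

**Theorem 2** (Nothing aligned). *Fix $\varepsilon\in(0,1]$ and let $K=1$, $s=0$. In each of the following cases a deterministic algorithm recovers $\sigma$ exactly with probability $1-O(n^{-2})$.*

*(a) If (5) holds and $p,\rho\ge2^{-o(h)}$, it uses $n^{\lceil(2+\varepsilon)/(\rho h)^2\rceil+2+o(1)}$ operations.*

*(b) If the hierarchy is the complete binary tree with $n=2^h$ leaves, $\rho\ge n^{-o(1)}$ and $np\rho^2\ge\log^7n$, it uses $n^{(2+\varepsilon)/(\rho h)^2+2+o(1)}$ operations.*

In both cases the time is polynomial whenever $\rho h$ is bounded below. For example, (b) covers $\rho=\Omega(1/\log n)$ with $np\ge\log^{10}n$, and its running time is $n^{2+o(1)}$ if $\rho\log n\to\infty$. All proofs are in the supplement.

## 4 INFORMATION ADDED BY A HIERARCHY

### 4.1 The Sharp Threshold for Degree Profiles

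Step 3 decides from profiles whether two clusters correspond. We now show that no test can do this at a lower correlation, up to a factor $1+o(1)$.

Take a regular tree of depth $h$, and two arrays $X,Y$ with one row per leaf and $d\ge1$ columns. Under $\mathbb P$, the pairs $(X_{vk},Y_{\sigma(v)k})$ are independent given a uniformly random automorphism $\sigma$ of the tree. Under $\mathbb Q$, the two arrays have the same marginal laws and are independent. We allow two laws for the pairs:

- standard Gaussians with correlation $\rho$;
- degree counts, where each pair in column $k$ is a standardized sum of $r_k\ge1$ independent $\rho$-correlated Bernoulli$(p_k)$ pairs, and $\min_kp_k(1-p_k)\ge2^{-o(h)}$.

Define
$$\theta_d=2\sqrt d\,\arctan(1/\sqrt d).$$
This increases from $\theta_1=\pi/2$ to the limit $2$.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and let $h\to\infty$. The number $d$ and the branching numbers may depend arbitrarily on $h$.*

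*(a) If $\rho^2dh\ge(1+\varepsilon)\theta_d$, a polynomial-time test has both error probabilities at most $e^{-h}$ for large $h$.*

*(b) If $\rho^2dh\le(1-\varepsilon)\theta_d$, then $\chi^2(\mathbb P\,\|\,\mathbb Q)=O(1/h)$. Hence no test is asymptotically better than guessing.*

### 4.2 Low-Degree Limits

An algorithm may use more than profiles, so we next consider the entire graphs. Take the same regular hierarchy of depth $h\ge1$ on both sides. Let $G$ be the group of its automorphisms that fix every community and every seed. Now let $\mathbb P$ be the law of $(A,B)$ in Definition 1 with $\sigma$ uniform in $G$, and let $\mathbb Q$ be the product of its marginals. The low-degree advantage (see Kunisky et al., 2019) is
$$\mathrm{Adv}_r=\sup_{\deg f\le r}\frac{\mathbb E_{\mathbb P}f}{(\mathbb E_{\mathbb Q}f^2)^{1/2}}.$$

**Theorem 4.** *For a regular hierarchy of depth $h$ with $K$ communities and $s$ seeds, let $D=\lfloor\rho^{-2}(h+1)^{-2}\rfloor$. Then*
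$$\mathrm{Adv}_{2D}^2\le\exp\big(10(K+sh)/h\big).$$

With nothing aligned, the bound is $1+O(1/h)$. The degree that it excludes has the same order, $(\rho h)^{-2}$, as the exponent in Theorem 2.

The theorem also shows that depth matters. A single layer of unaligned equal-sized clusters is the case $K=1$, $h=2$. For any number of clusters, the advantage at $\rho\asymp1/\log n$ then stays bounded up to a degree of order $\log^2n$. The proof uses the orbit-counting formula that Ding et al. (2023) use for $h=1$.

When $K+sh\gg h$, detection can be easy even if recovery is hard. To address recovery we use the hidden-sample reduction of Li (2025).

**Corollary 1.** *In the setting of Theorem 4, assume $np\rho^2\ge\log^2n$ and put $M=\lceil n\exp(10(K+sh)/h)\rceil$. Consider testing $M$ independent samples from $\mathbb Q$ against the alternative in which one uniformly chosen sample is drawn from $\mathbb P$ instead.*

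*(a) This problem has $\mathrm{Adv}_{2D}^2\le1+1/n$.*

*(b) Any algorithm that recovers $\sigma$ with probability $1-o(1)$ in time $T$ yields a test for this problem with vanishing error, running in time $O(M(T+n^2))$.*

Suppose that $\rho^2h(K+sh)\to0$ and $\rho h\sqrt{\log n}\to0$. Then $D/\log(Mn^2)\to\infty$. A polynomial-time matching algorithm would therefore give a polynomial-time test for a problem on which polynomials of superlogarithmic degree fail. The low-degree heuristic predicts that this does not happen. This is evidence, and not a proof, that the order of the condition in Theorem 1 is optimal in this range. General forms of the heuristic have counterexamples (Buhai et al., 2025).

## 5 MATCHING INFERRED HIERARCHIES

The hierarchy need not be supplied if it can be estimated. Consider the symmetric binary-tree block model (see Li et al., 2022). It has $2^g$ equal blocks, placed at the leaves of a complete binary tree of depth $g$. Two vertices are joined with probability $p_i$ when the lowest common ancestor of their blocks has depth $i$. All vertices play symmetric roles, so the edge probabilities do not identify any cluster across the two graphs.

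**Corollary 2.** *Fix $\eta>0$. Let $A,B$ be $\rho$-correlated samples of this model, related by an arbitrary bijection $\sigma$. Suppose that*
$$g\ge\eta\log n,\qquad n/2^g\ge n^{1/2+\eta},\qquad \eta\le p_i\le1-\eta,\qquad p_{i+1}-p_i\ge n^{-\eta/3}.$$
*If $\rho\ge\eta/\log n$, then a polynomial-time algorithm recovers $\sigma$ with probability $1-O(n^{-2})$ from $A$, $B$ and the parameters $g,\rho,p_0,\dots,p_g$ alone.*

## 6 CONCLUSION

Under the hypotheses of Theorems 1 and 2, a hierarchy of depth $h$ reduces the number of aligned communities that suffice for efficient matching to about $2/(\rho^2h)$. It reduces the number of seeds that suffice to about $2/(\rho h)^2$. Once the latter is bounded, the seeds can be guessed.

Three questions remain open. First, our model requires the two hierarchies to agree exactly, and we do not treat misplaced vertices. Second, the constant $2$ is sharp for the profile test as $d\to\infty$, but an algorithm using more than profiles might improve on it. Third, with nothing aligned, our results do not settle whether polynomial time suffices for $\rho$ between $1/(h\sqrt{\log n})$ and $1/h$.

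---

# Supplementary Materials

We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable and $|\cdot|$ for the Euclidean norm. Constants $C$ may depend on $\varepsilon$ and may change from line to line.

## 1 Proof of Theorem 1

Theorem 1 follows from Propositions 1 and 2 below. We use two published inequalities, both valid for $r\ge2$. The first is due to Rio (2009): if $\mathbb E[Z'\mid Z]=0$, then
$$\|Z+Z'\|_r^2\le\|Z\|_r^2+(r-1)\|Z'\|_r^2.\tag{6}$$
The second is Rosenthal's inequality (Johnson et al., 1985): for independent centered $Z_i$ and an absolute constant $C$,
$$\Big\|\sum Z_i\Big\|_r\le Cr\Big[\Big(\sum\|Z_i\|_2^2\Big)^{1/2}+\Big(\sum\|Z_i\|_r^r\Big)^{1/r}\Big].\tag{7}$$

By Bernstein's inequality, there is an absolute constant $C_0$ such that
$$\|Z\|_r\le C_0r\quad\text{for all }r\ge2\tag{8}$$
whenever $Z$ has variance one and is a sum of independent centered terms bounded by one. The same bound holds for a standard Gaussian.

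Let $f$ be a homogeneous multilinear polynomial of degree $m$ in independent, centered, unit-variance variables satisfying (8). Applying (6) to one variable at a time gives
$$\|f\|_r\le(C_0r^{3/2})^m\|f\|_2.\tag{9}$$

### 1.1 Comparing Two Clusters

Let $x,y$ be clusters of height at least $H$, with arrays $X=(X_{zk})$ and $Y=(Y_{z'k})$ indexed by their base clusters and by $k\in[d]$. Assume that each array has independent, centered, unit-variance entries satisfying (8).

We call $x,y$ *unrelated* if $X$ and $Y$ are independent. We call them *matched* if, after identifying their subtrees by some isomorphism, the pairs $(X_{zk},Y_{zk})$ are independent with correlation $\rho$.

**Proposition 1.** *Fix $\varepsilon\in(0,1]$. Let $H\to\infty$, and let $q\ge H$ be even with $\log^2q=o(H)$. Suppose that*
$$(1+\varepsilon)\theta_d/H\le\rho^2d\le1.$$
*With the parameters (2), there is an integer $N$, depending only on $d,t,m$, such that for large $H$,*
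$$\Pr\big(S(x,y)\ge N\rho^m/2\big)\le e^{-q}\ \text{ if unrelated},\qquad \Pr\big(S(x,y)\le N\rho^m/2\big)\le e^{-q}\ \text{ if matched}.$$

We first express the score as an inner product. Define graded Euclidean spaces by
$$\mathcal H_0=\mathbb R^d,\qquad \mathcal H_{i+1}=\mathcal H_i\oplus\mathrm{Sym}^2\mathcal H_i.$$
Here $\mathcal H_0$ has degree one and degrees add under tensor products. The space $\mathrm{Sym}^2\mathcal H_i$ carries the inner product of $\mathcal H_i\otimes\mathcal H_i$.

Put $\Phi_0(z)=X_z$. For a cluster $z$ that is $i+1$ levels above the base and has children $z_1,\dots,z_b$, put
$$\Phi_{i+1}(z)=\Big(\frac1{\sqrt b}\sum_j\Phi_i(z_j),\ \ \frac1{\sqrt{2b(b-1)}}\sum_{j\ne j'}\Phi_i(z_j)\otimes\Phi_i(z_{j'})\Big).$$
Define $\Phi_i'$ from $Y$ in the same way. These vectors do not depend on the ordering of children. By induction using (3), $[\zeta^a]\kappa_i(z,z')$ is the inner product of the degree-$a$ components of $\Phi_i(z)$ and $\Phi_i'(z')$.

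Let $\Psi_z$ and $\Psi'_{z'}$ be the degree-$m$ components at level $t$. Let $N$ be the dimension of the degree-$m$ part of $\mathcal H_t$.

**Lemma 1.** *The vector $\Psi_z$ has mean zero and identity covariance. Its coordinates are homogeneous multilinear polynomials of degree $m$ in the entries of $X$ below $z$. In the matched case, $\mathbb E\langle\Psi_z,\Psi_z'\rangle=N\rho^m$.*

*Proof.* We show by induction that $\Phi_i$ has mean zero and identity covariance on $\mathcal H_i$. The vectors of distinct children are independent. Hence the first component of $\Phi_{i+1}$ has identity covariance and is uncorrelated with the second, and both have mean zero.

For a symmetric matrix $Q$, the inner product of $Q$ with the second component is
$$\frac2{\sqrt{2b(b-1)}}\sum_{j<j'}\Phi_i(z_j)^\top Q\,\Phi_i(z_{j'}).$$
The $\binom b2$ summands are uncorrelated and each has variance $\|Q\|_F^2$. The displayed variable therefore has variance $\|Q\|_F^2$, which completes the induction.

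Products are formed only between disjoint clusters, which gives multilinearity. Finally, a homogeneous multilinear $f$ of degree $m$ satisfies $\mathbb Ef(X)f(Y)=\rho^m\mathbb Ef(X)^2$ in the matched case. Sum this over an orthonormal basis. □

**Lemma 2.** *For even $m$ with $2\le m<t$, we have $N\ge2(d/\theta_d)^m(t-m)^{m-1}$.*

*Proof.* Let $N_i(\zeta)=\sum_aN_{i,a}\zeta^a$ record the dimensions of the graded parts of $\mathcal H_i$. Then
$$N_0(\zeta)=d\zeta,\qquad N_{i+1}(\zeta)=N_i(\zeta)+\tfrac12N_i(\zeta)^2+\tfrac12N_i(\zeta^2).\tag{10}$$
In particular, $N_{i,1}=d$ for all $i$. Put $\beta=\arctan(1/\sqrt d)$ and
$$w(\zeta)=\sqrt d\,\cot\big(\beta-\sqrt d\,\zeta/2\big)=\sum_{a\ge1}c_a\zeta^{a-1}.\tag{11}$$
We have $w(0)=d$ and $w'=(w^2+d)/2$. Thus $c_1=d$ and, for $a\ge2$,
$$(a-1)c_a=\tfrac12\sum_{j=1}^{a-1}c_jc_{a-j}+\tfrac d2\,\mathbf 1\{a=2\}.$$
All the $c_a$ are therefore positive.

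Write $(i)_a$ for the falling factorial. We claim that $N_{i,a}\ge c_a(i)_{a-1}$. This holds for $i=0$ and for $a=1$. Since $(i)_j(i)_k\ge(i)_{j+k}$, equation (10) gives the inductive step
$$N_{i+1,a}\ge c_a(i)_{a-1}+(a-1)c_a(i)_{a-2}=c_a(i+1)_{a-1}.$$

The partial fraction expansion of the cotangent gives, for $a\ge2$,
$$c_a=2\sum_{j\in\mathbb Z}\zeta_j^{-a},\qquad \zeta_j=2(\beta+j\pi)/\sqrt d.$$
For even $a$ all terms are positive, and $\zeta_0=\theta_d/d$. Hence $c_m\ge2(d/\theta_d)^m$. Since $(t)_{m-1}\ge(t-m)^{m-1}$, the lemma follows. □

Put $\Gamma=(C_0(2q)^{3/2})^m$. By Lemma 1 and (9), every vector $e$ satisfies
$$\|\langle e,\Psi_z\rangle\|_{2q}\le\Gamma|e|.\tag{12}$$

**Lemma 3.** *In the matched case, if $\rho^2d\le1$ and $q$ is even, then*
$$\|\langle\Psi_z,\Psi'_z\rangle\|_q\le(tqm)^m\,\Gamma^2\,d^{m/2}.$$

*Proof.* Replacing $\mathrm{Sym}^2$ by the full tensor square in the definition of $\mathcal H_t$ gives a larger graded space. Its degree-$m$ part is a direct sum of $J$ copies of $(\mathbb R^d)^{\otimes m}$, where $J$ is the coefficient of $\zeta^m$ in the $t$-fold iterate of $\zeta+\zeta^2$. Coefficientwise, $\zeta+\zeta^2$ is at most $\zeta/(1-\zeta)$, whose $t$-fold iterate is $\zeta/(1-t\zeta)$. So $J\le t^m$.

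The contribution of one copy to $\langle\Psi_z,\Psi'_z\rangle$ has the form
$$Z=\sum_{\mathbf k\in[d]^m}f_{\mathbf k}(X)f_{\mathbf k}(Y).$$
Here $f_{\mathbf k}(X)$ is a linear combination of products $X_{z_1k_1}\cdots X_{z_mk_m}$ with distinct $z_1,\dots,z_m$. It is the inner product of $\Psi_z$ with a unit vector of the larger space, so $\|f_{\mathbf k}\|_2\le1$.

Expand $\mathbb EZ^q$ as a sum over lists $(\mathbf k^1,\dots,\mathbf k^q)$ of $qm$ column indices. Suppose that a column $k$ occurs exactly once in a list. The corresponding product is then linear in column $k$ of $X$ and linear in column $k$ of $Y$. Its expectation is therefore $\rho$ times the expectation obtained by replacing that column of $Y$ with the same column of $X$.

If $a$ columns occur exactly once, make this replacement for each of them. The modified $Y$ still has independent, centered, unit-variance entries satisfying (8). By Hölder's inequality and (9), the term has absolute value at most $\rho^a\Gamma^{2q}$.

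There are at most $(qm)^{qm}$ patterns of equalities among the $qm$ indices. A pattern with $a$ singletons has at most $(qm+a)/2$ classes, so it is realized by at most $d^{(qm+a)/2}$ lists. Since $\rho\sqrt d\le1$,
$$\mathbb EZ^q\le(qm)^{qm}\,\Gamma^{2q}\,d^{qm/2}.$$
Take $q$-th roots and sum over the $J$ copies. □

*Proof of Proposition 1.* For large $H$ we have $t-m\ge(1-\varepsilon/4)H$, and hence $\rho^2d(t-m)/\theta_d\ge1+\varepsilon/2$. Lemma 2 and the bound $\log(1+\varepsilon/2)\ge\varepsilon/3$ give
$$N\rho^{2m}\ge\frac2H(1+\varepsilon/2)^m\ge q^6.\tag{13}$$
In particular, $N\ge\rho^{-2m}\ge d^m$.

The quantities $\Gamma$ and $(tqm)^m$ are $\exp(O(\log^2q))=2^{o(H)}$. On the other hand, $L,L'\ge2^\ell$, and $\ell$ has order $H$. Averaging over the last $\ell$ levels will therefore absorb both quantities.

For a subset $I$ of the $L$ descendants of $x$, let $U_I=L^{-1/2}\sum_{z\in I}\Psi_z$. Define $U'_{I'}$ for $y$ in the same way. By (7) and (12),
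$$\|\langle e,U_I\rangle\|_q\le Cq\big(1+L^{1/q-1/2}\Gamma\big)|e|\le Cq|e|,$$
and likewise for $U'_{I'}$. Minkowski's inequality over the $N$ squared coordinates gives $\|\,|U'_{I'}|\,\|_q\le Cq\sqrt N$. If $U_I$ and $U'_{I'}$ are independent, conditioning on the latter yields
$$\|\langle U_I,U'_{I'}\rangle\|_q\le Cq^2\sqrt N.\tag{14}$$

In the unrelated case, $S$ has mean zero, and (14) applies to $S$ itself.

In the matched case, $L=L'$ and the pairs $(\Psi_z,\Psi_z')$ are independent. The part of $S$ with $z\ne z'$ equals $4\,\mathbb E_I\langle U_I,U'_{I^c}\rangle$, where $I$ is a uniformly random subset. By (14), its $L^q$ norm is at most $Cq^2\sqrt N$. The part with $z=z'$ has mean $N\rho^m$. By (6) and Lemma 3, its deviation from that mean has $L^q$ norm at most
$$2\sqrt{q/L}\,(tqm)^m\Gamma^2d^{m/2}\le\sqrt N.$$

In both cases, Markov's inequality gives $|S-\mathbb ES|\le Cq^2\sqrt N$ except with probability $e^{-q}$. By (13), $N\rho^m\ge q^3\sqrt N$. The deviation is therefore less than $N\rho^m/2$ for large $H$. □

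### 1.2 From Clusters to Vertices

**Proposition 2.** *Fix $\varepsilon\in(0,1]$ and let $H/(\log\log n)^2\to\infty$. Suppose that the anchors and targets are chosen independently of the edges and satisfy:*

*(i) $\rho^2dH\ge2(1+\varepsilon)$;*

*(ii) $|\mathcal X|\ge\rho^{-2}\log^6n$;*

*(iii) $p|z||R_k|\ge1$ for every base cluster $z$ and anchor $R_k$, and $p|x|\ge1$ for every target $x$.*

*Then Steps 1–4 return $\sigma$ with probability $1-O(n^{-2})$.*

*Proof.* If anchors were discarded, then $1/2\le\rho^2d\le1$ afterwards, so (i) still holds for large $H$. We have $\theta_d<2$, $H\le\log_2n\le q$ and $\log^2q=o(H)$. By (iii), the profile entries satisfy (8).

Targets and anchors are disjoint, so distinct profile entries use disjoint sets of vertex pairs. Thus $x$ and $y$ are matched if $y=\sigma(x)$ and unrelated otherwise. Since $e^{-q}\le n^{-4}$, Proposition 1 and a union bound show that Step 3 is correct with probability at least $1-n^{-2}$.

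Now analyze Step 4 with the true pairing of targets. On the event just described, this agrees with the actual Step 4. Fix $v,v'\in V$. The product $\xi_{vk}\xi'_{\sigma(v')k}$ vanishes unless $x_k$ avoids $\{v,v'\}$. For the remaining $k$ it depends only on pairs between $\{v,v'\}$ and $x_k$, so these products are independent.

Each such product has mean $\rho\,\mathbf 1\{v=v'\}$, and has $L^q$ norm at most $Cq^2$ by (iii) and (8). By (6) and Markov's inequality, $\langle\xi_v,\xi'_{\sigma(v')}\rangle$ is within
$$Cq^{5/2}\sqrt W=o(\rho W)$$
of its mean, except with probability $n^{-4}$. That mean is at least $\rho(W-1)$ if $v=v'$ and is zero otherwise. A union bound finishes the proof. □

### 1.3 Choosing Anchors and Targets

*Proof of Theorem 1.* Put $\Delta=K+sh$ and $\delta=\varepsilon/24$. Let the seeds lie in distinct clusters of depth $j=o(h)$, and let $a_i(v)$ be the ancestor of $v$ at depth $i$. The *shells* of a seed $v$ are the sets
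$$a_i(v)\setminus a_{i+1}(v),\qquad j+1\le i\le h-1.$$
The shells of all the seeds are nonempty and pairwise disjoint, and their images are known.

*Case $K\ge\delta\Delta$.* Then $K\to\infty$. Let $\mathcal X_0$ consist of the $\lceil\delta K\rceil$ communities with the fewest seeds. For large $n$, they account for at most a fraction $2\delta$ of the communities and of the seeds. In every other community, take as anchors the shells of its seeds. Also take the part of that community outside all the clusters $a_{j+1}(v)$, which is nonempty. Then
$$d\ge(1-2\delta)\big(K+s(h-j-1)\big),\qquad |\mathcal X_0|\ge\delta^2\Delta.$$

*Case $K<\delta\Delta$.* Then $sh\ge(1-\delta)\Delta$. Take all shells as anchors, so $d=s(h-j-1)$. Let $\mathcal X_0$ consist of all siblings of the clusters $a_{j+1}(v)$, where $v$ ranges over the seeds. Then $|\mathcal X_0|\ge s\ge(1-\delta)\Delta/h$.

In both cases the members of $\mathcal X_0$ are disjoint, they avoid the anchors, and their image family is known. For large $n$ we have $d\ge(1-3\delta)\Delta$ and
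$$\rho^{-2}\le h\Delta\le Ch^2|\mathcal X_0|.$$

Let $\mathcal X$ consist of all descendants $j'=\lceil9\log_2\log n\rceil$ levels below members of $\mathcal X_0$. Put $H=h-j-1-j'=h-o(h)$. We check the conditions of Proposition 2 with $\varepsilon/4$ in place of $\varepsilon$.

Condition (i) holds because $\rho^2dH\ge(1-4\delta)(2+\varepsilon)\ge2+\varepsilon/2$. Condition (ii) holds because $|\mathcal X|\ge|\mathcal X_0|\log^9n$ and $h\le\log_2n$. Condition (iii) holds because base clusters have at least $2^\ell$ vertices, $\ell$ has order $h$, and $p\ge2^{-o(h)}$.

The operation count was given in Section 3.1. It is at most $n^{3+o(1)}$ because $\rho^{-2}\le h\Delta\le n^{1+o(1)}$. □

## 2 Proofs of Theorem 2 and Corollary 2

We first show that the correct answer can be recognized in any list of candidates.

**Lemma 4.** *If $np\rho^2\ge\log^2n$, then with probability $1-O(n^{-2})$, $\sigma$ is the unique maximizer of (1) over all bijections.*

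*Proof.* Relabel so that $\sigma$ is the identity. A permutation $\tau$ that moves $k$ vertices moves at least $k(n-2)/2$ unordered pairs $e$. For each such pair put $Z_e=\bar A_e(\bar B_e-\bar B_{\tau e})$. Then $F(\mathrm{id})-F(\tau)=\sum_eZ_e$, and
$$\mathbb EZ_e=\rho,\qquad|Z_e|\le2/p,\qquad\mathbb EZ_e^2\le2/p.$$
Put $\lambda=\rho p/4$. The inequality $\exp(u)\le1+u+u^2$ for $|u|\le1$ gives $\mathbb E\exp(-\lambda Z_e)\le\exp(-\rho^2p/8)$.

Color the moved pairs with three colors so that $e$ and $\tau e$ always differ. Within each color the $Z_e$ are independent. By Hölder's inequality,
$$\Pr\big(F(\tau)\ge F(\mathrm{id})\big)\le\mathbb E\exp\Big(-\frac\lambda3\sum_eZ_e\Big)\le\exp\big(-\rho^2pk(n-2)/48\big).$$
Multiply by $n^k$ and sum over $k\ge2$. □

*Proof of Theorem 2.* In each part we enumerate guesses and run the algorithm on each, within the time bound for a correct guess. We discard runs that do not return a bijection, and output the candidate with the largest $F$. Lemma 4 applies in both parts. In (a) this is because $np\rho^2\ge2^{h-o(h)}\ge\log^2n$. It therefore suffices that the correct guess returns $\sigma$.

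(a) Let $s=\lceil(2+\varepsilon)/(\rho h)^2\rceil=2^{o(h)}$. Choose $s$ vertices in distinct clusters of depth $\lceil\log_2s\rceil$, and enumerate their at most $n^s$ possible images. Theorem 1 applies to the correct guess. Each run takes $n^{2+o(1)}$ operations.

(b) Let $d=\lceil(2+\varepsilon)/(\rho^2h)\rceil$ and $j=\lceil\log_2d\rceil+1=o(h)$. Draw the first hierarchy in the plane, and take its leftmost $d$ clusters of depth $j$ as anchors. They lie in the left child of the root.

The images of the anchors are determined by one binary choice at each of their proper ancestors. There are at most $d-1+j$ such ancestors. The number of guesses is therefore at most
$$2^{d+j}=n^{(2+\varepsilon)/(\rho h)^2+o(1)}.$$

Take as targets all clusters $j'=\lceil\log_2(\rho^{-2}\log^6n)\rceil=o(h)$ levels below the right child of the root, and put $H=h-1-j'$. A guess determines their image family. Conditions (i) and (ii) of Proposition 2 hold with $\varepsilon/4$ in place of $\varepsilon$. Condition (iii) holds because $|R_k|\ge n/(4d)\ge n\rho^2/8$ and $|x|\ge n\rho^2/(4\log^6n)$. □

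*Proof of Corollary 2.* Let $P$ be the matrix of edge probabilities, with $p_g$ on its diagonal, and let $P_u$ be its row $u$. Let $n_i$ be the number of vertices whose block meets a given block at depth $i$, so that $n_g=n/2^g$. The norm $|P_u|$ does not depend on $u$. If the blocks of $u$ and $v$ meet at depth $j$, then
$$\langle P_u,P_v\rangle=|P_u|^2-\tfrac12|P_u-P_v|^2=|P_u|^2-\sum_{i>j}n_i(p_i-p_j)^2.$$
These known values increase with $j$, with consecutive gaps at least $n_g(p_{j+1}-p_j)^2\ge n^{1/2+\eta/3}$.

By Hoeffding's inequality, with probability $1-O(n^{-2})$ every two distinct vertices $u,v$ of $A$ have $\langle P_u,P_v\rangle+O(\sqrt{n\log n})$ common neighbors. The same holds in $B$. Rounding to the nearest of the known values recovers every meeting depth, and hence both hierarchies.

These hierarchies have depth $g+1$, with the vertices as children of their blocks. On the event that they are recovered, the algorithm of Theorem 2(a) behaves exactly as it does when given the true hierarchies. Its running time is polynomial because $\rho(g+1)\ge\eta^2$. □

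## 3 Proof of Theorem 3

(a) Take $H=h$ and $q=2h$. Give each base cluster the sum of its rows, divided by the square root of its size. These entries satisfy (8), since base clusters have at least $2^\ell$ leaves. If $\rho^2d>1$, keep only $\lfloor\rho^{-2}\rfloor$ columns. Now compare $S$ with $N\rho^m/2$, where $N$ is computed from (10), and apply Proposition 1 conditionally on $\sigma$.

(b) The law of one correlated pair has density $\sum_a\rho^a\phi_a(X)\phi_a(Y)$ with respect to the product of its marginals. Here the $\phi_a$ are the orthonormal Hermite polynomials in the Gaussian case and the orthonormal Krawtchouk polynomials for degree counts. For an array of degrees $\alpha=(\alpha_{vk})$, let $\phi_\alpha$ be the corresponding product and let $|\alpha|$ be the total degree. Then
$$\frac{d\mathbb P}{d\mathbb Q}=\mathbb E_\sigma\sum_\alpha\rho^{|\alpha|}\phi_\alpha(X)\phi_{\sigma\alpha}(Y).$$
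An orbit $O$ of arrays of total degree $a$ contributes $|O|^2$ orthonormal terms, each with coefficient $\rho^a/|O|$. Therefore
$$\Big\|\frac{d\mathbb P}{d\mathbb Q}\Big\|_{L^2(\mathbb Q)}^2=\sum_{a\ge0}\rho^{2a}\,\#\{\text{orbits of total degree }a\}.\tag{15}$$

Let $u_i(\zeta)$ be the generating function, by total degree, of the nonzero orbits for a subtree of height $i$. Then $\chi^2(\mathbb P\,\|\,\mathbb Q)=u_h(\rho^2)$. The linear coefficient of $u_i$ is $d$, because the automorphism group is transitive on leaves. An orbit at height $i+1$ is determined by a multiset of nonzero orbits at height $i$. Hence, coefficientwise,
$$u_0(\zeta)\le(1-\zeta)^{-d}-1,\qquad 1+u_{i+1}(\zeta)\le\exp\Big(\sum_{r\ge1}u_i(\zeta^r)/r\Big).$$

By monotonicity it suffices to take $\zeta=(1-\varepsilon)\theta_d/(dh)$, so that $d\zeta\le2/h$. Abbreviate $u_i=u_i(\zeta)$. Separating the linear term gives $u_i(\zeta^r)\le d\zeta^r+\zeta^{2r-2}u_i$. Consequently, as long as $u_i\le3/(\varepsilon h)$,
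$$u_{i+1}\le u_i+\tfrac12(u_i^2+d\zeta^2)+Ch^{-3}.\tag{16}$$
We also have $u_0\le d\zeta+Ch^{-2}$.

We compare this sequence with $y_i=\zeta\,w(i\zeta)$, where $w$ is defined in (11). We have $y_0=d\zeta$. Since $w$ is increasing and convex on $[0,\theta_d/d)$,
$$y_{i+1}\ge y_i+\tfrac12(y_i^2+d\zeta^2)\quad(i<h),\qquad y_i\le\zeta\sqrt d\,\cot(\varepsilon\beta)\le\frac2{\varepsilon h}\quad(i\le h).$$

Put $e_i=\max(u_i-y_i,0)$. While (16) applies,
$$e_{i+1}\le\Big(1+\frac3{\varepsilon h}\Big)e_i+Ch^{-3},\qquad e_0\le Ch^{-2}.$$
This gives $e_i\le2C\exp(3/\varepsilon)h^{-2}$. For large $h$ that bound keeps $u_i$ below $3/(\varepsilon h)$, so the induction continues to $i=h$. Thus $u_h=O(1/h)$. □

## 4 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* The edge probabilities are invariant under $G$. Given $\sigma$, the likelihood ratio is $\prod_e(1+\rho\bar A_e\bar B_{\sigma e})$. The advantage $\mathrm{Adv}_{2D}$ is the norm of the projection of $d\mathbb P/d\mathbb Q$ onto polynomials of degree at most $2D$. As in (15),
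$$\mathrm{Adv}_{2D}^2=1+\sum_{k=1}^D\rho^{2k}o_k,$$
where $o_k$ is the number of $G$-orbits of graphs on $V$ with $k$ edges.

Partition $V$ into *cells* as follows. Each seed is a cell. For each cluster that is a community or a proper ancestor of a seed, the union of its seed-free children is a cell, if it is nonempty. There are at most $s+K+s(h-1)=\Delta$ cells, where $\Delta=K+sh$.

The group $G$ acts independently on the cells. On each cell it acts as the full automorphism group of a tree of depth at most $h$ in which nodes of equal depth have equally many children. In such a tree, two lists of leaves are related by an automorphism whenever their pairwise meeting depths agree.

Draw each of these trees in the plane. Given a graph with $k$ edges, list its $2k$ edge endpoints cell by cell, and from left to right within each cell. If $j$ cells are used, record:

- which cells are used, in at most $\Delta^j/j!$ ways;
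- how many endpoints lie in each, in $\binom{2k-1}{j-1}$ ways;
- the meeting depths of consecutive endpoints in the same cell, in at most $(h+1)^{2k-j}$ ways;
- the pairing of endpoints into edges, in $(2k-1)!!$ ways.

The meeting depth of any two endpoints in a cell is the minimum of the consecutive meeting depths between them. The record therefore determines the orbit.

Put $\lambda=\Delta/(h+1)$ and $r=\sqrt{2/e}$. Stirling's formula gives $(2k-1)!!\le\sqrt2\,(2k/e)^k$. For $k\le D$ we also have $k\rho^2(h+1)^2\le1$. Hence
$$\rho^{2k}o_k\le\sqrt2\,r^{2k}\sum_{j\ge1}\binom{2k-1}{j-1}\frac{\lambda^j}{j!}.$$
Finally, $\sum_{i\ge1}\binom{i-1}{j-1}r^i=(r/(1-r))^j\le7^j$, and $\sqrt2\cdot7^j\le10^j$ for $j\ge1$. Summing over $k$ gives $\mathrm{Adv}_{2D}^2\le e^{10\lambda}$. □

*Proof of Corollary 1.* (a) The likelihood ratio is the average of the $M$ individual likelihood ratios. Their nonconstant parts are orthogonal under the null. The squared advantage is therefore $1+(\mathrm{Adv}_{2D}^2-1)/M$, where $\mathrm{Adv}_{2D}$ refers to a single sample. By Theorem 4 this is at most $1+1/n$.

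(b) Run the algorithm on each sample for $T$ steps. Reject the null if some output $\tau$ is a bijection with $F(\tau)\ge\frac\rho2\binom n2$.

Under $\mathbb Q$, each $F(\tau)$ is a sum of independent centered terms with variance one, bounded by $1/p$. By Bernstein's inequality it reaches the threshold with probability at most $\exp(-\rho^2pn^2/C)\le\exp(-n\log^2n/C)$. Since $\log M=O(n)$, a union bound over all $M\cdot n!$ choices of sample and bijection shows that the type I error vanishes.

Under $\mathbb P$, the variable $F(\sigma)$ has mean $\rho\binom n2$ and variance at most $\binom n2/p$. By Chebyshev's inequality it exceeds the threshold with probability $1-o(1)$. The algorithm returns $\sigma$ on the planted sample with probability $1-o(1)$, so the type II error vanishes as well. □
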